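# Loading Independent Consistency of Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple kernel learning selects variables in an additive model by penalizing a sum of reproducing kernel Hilbert norms. The known sharp conditions for its model consistency involve the unknown regression function. We ask which kernels select the right variables for *every* regression function in the model. For Gaussian covariates and a class of kernels containing the usual ones, we give a necessary and sufficient condition. It bounds the irrepresentability vector of the Lasso, computed from entrywise complex powers of the correlation matrix, over a half-plane of exponents determined by the low frequencies of the kernel. For the Gaussian, Laplace and Matérn kernels with equal weights, the condition fails whenever a relevant and an irrelevant variable are correlated, however weakly. If two relevant variables are correlated, it generically fails for all weights. Brownian kernels satisfy it under a sharp bound on the correlations, and the Mehler kernel is optimal up to a factor $\sqrt{\pi/2}$. We also obtain negative and positive results for non-Gaussian covariates.

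## 1. Introduction

Regularization by the $\ell_1$-norm comes with a guarantee that can be read off the design. The Lasso recovers every loading vector supported on a set $J$ if the regression of each remaining covariate on those in $J$ has coefficients of $\ell_1$-norm less than one. In particular, it is enough that all correlations be smaller than $1/(2|J|-1)$ in absolute value (Tropp, 2004; Zhao and Yu, 2006).

Bach (2008) extended the analysis of the Lasso to the group Lasso and to its nonparametric version, multiple kernel learning (MKL). For groups of finite dimension he also gave a *loading independent* condition. His conditions for MKL depend on the regression function, as do those of Suzuki et al. (2011) for elastic-net MKL. Other work gives oracle inequalities (Koltchinskii and Yuan, 2010), identifies an enlarged support (Garrigos et al., 2018), or assumes incoherence of truncated bases (Ravikumar et al., 2009). These results do not say whether weak correlation makes MKL consistent for all regression functions, nor whether the kernel matters.

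We show that the kernel decides the answer. Consistency for all regression functions is governed by a constant $\kappa$, with threshold one. For one relevant and one irrelevant Gaussian variable with correlation $\rho\neq0$, the constant is $|\rho|$ for the Lasso and $|\rho|^{1/2}$ for the Brownian kernel. For the Gaussian kernel of any bandwidth it is $|\rho|^{-1/2}$, which always exceeds one. Our main result, Theorem 3, computes $\kappa$ for every correlation matrix, sparsity pattern and choice of weights.

The constant is a norm of the regression operator of Lee et al. (2016). The existence of such operators is a familiar hypothesis for conditional mean embeddings (Klebanov et al., 2020). The closest earlier computation is by Philipp et al. (2024). Their bound for Ornstein–Uhlenbeck operators on Gaussian kernel spaces amounts to $\kappa\le|\rho|^{-1/2}$ in the two-variable example. A related contrast between Gaussian and Brownian kernels is known for distributional Bellman operators (Nguyen-Tang et al., 2021; Debes and Tuytelaars, 2026). With several relevant variables, one must invert a matrix of conditional expectation operators. In $L^2$ this leads to integer Hadamard powers (Guo and Zhang, 2019). In kernel norms we find a whole half-plane of powers, reminiscent of the spectra computed by Metafune (2001).

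Section 2 relates consistency to $\kappa$, and Section 3 computes $\kappa$ for Gaussian variables. Section 4 treats other distributions, and Section 5 gives examples. Proofs are in the appendices.

## 2. Consistency for All Targets

We predict $Y\in\mathbb R$ from $X=(X_1,\dots,X_m)$, with $m$ fixed. Each $X_j$ takes values in a set $\mathcal X_j$ carrying a measurable kernel $k_j$, with reproducing kernel Hilbert space (RKHS) $\mathcal F_j$. We fix weights $d_j>0$ and a nonempty pattern $J\subsetneq\{1,\dots,m\}$ of size $q$.

**Notations.** We write $\mathcal F_J=\prod_{j\in J}\mathcal F_j$, $\|f\|_d=\sum_jd_j\|f_j\|$ and $J(f)=\{j:f_j\ne0\}$. Covariance operators are defined by $\langle f,\Sigma_{jl}g\rangle=\operatorname{cov}(f(X_j),g(X_l))$ and are arranged in blocks such as $\Sigma_{JJ}$. Let $\mathcal A_J$ be the closure in $L^2$ of the centered sums $\sum_{j\in J}(f_j(X_j)-\mathbb Ef_j(X_j))$. For $i\notin J$ and $h\in\mathcal F_i$, let $\Pi h$ be the orthogonal projection of $h(X_i)$ onto $\mathcal A_J$.

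**(A1)** Each $\mathcal F_j$ is nonzero and separable, $\mathbb Ek_j(X_j,X_j)^2<\infty$, and $\Sigma_{jj}$ is injective.

Injectivity is a normalization, since almost surely constant functions are absorbed by the intercept.

**(A2)** For some $c\in(0,1]$ and all $f_j\in\mathcal F_j$, we have $\operatorname{var}\sum_{j=1}^mf_j(X_j)\ge c\sum_{j=1}^m\operatorname{var}f_j(X_j)$.

This is invertibility of the joint correlation operator.

**(A3)** $\mathbb E[(\Pi h)^2k_j(X_j,X_j)]<\infty$ for all $j\in J$, $i\notin J$ and $h\in\mathcal F_i$.

This holds automatically for bounded kernels and is used only for negative results.

**(A4)** $Y=\mathbf b+\sum_{j\in J}\mathbf f_j(X_j)+\varepsilon$, where $\mathbf f_j\in\mathcal F_j\setminus\{0\}$. The noise $\varepsilon$ is independent of $X$, centered and sub-Gaussian, with positive variance.

We call $\mathbf f$ the *target* and write $u(\mathbf f)=(d_j\mathbf f_j/\|\mathbf f_j\|)_{j\in J}$. The target satisfies the *range condition* of Bach (2008) if each $\mathbf f_j$ lies in the range $\mathcal R_j$ of $\Sigma_{jj}^{1/2}$.

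### 2.1 Safe Patterns

Given $n$ i.i.d. observations and $\lambda_n>0$, the MKL estimate $\hat f$ minimizes

$$\frac1{2n}\sum_{t=1}^n\Big(y_t-b-\sum_{j=1}^mf_j(x_{tj})\Big)^2+\lambda_n\|f\|_d\tag{1}$$

over $f$ and $b$. Squaring the penalty only reparametrizes the path of solutions.

A target is *recoverable* if some possibly data-dependent choice of $\lambda_n$ gives $\|\hat f-\mathbf f\|\to0$ in probability and $\mathbb P(J(\hat f)=J)\to1$. The pattern $J$ is *safe* if every target with this pattern is recoverable.

For $i\notin J$ and $h\in\mathcal F_i$, let $B_ih$ be the solution $g\in\mathcal F_J$ of $\Sigma_{JJ}g=\Sigma_{Ji}h$, when there is one. It is unique by (A1–2), and its components are those of the additive regression of $h(X_i)$ on $X_J$. Set

$$\kappa_i=\frac1{d_i}\sup_{\|h\|=1}\|B_ih\|_d,\tag{2}$$

with $\kappa_i=\infty$ if some $B_ih$ does not exist. Otherwise $B_i$ is bounded, by the closed graph theorem. In finite dimension, duality shows that $\max_i\kappa_i$ is the loading independent constant of Bach (2008, Section 2.6).

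### 2.2 Consistency Results

The first theorem follows the usual primal-dual construction (Appendix A.1).

**Theorem 1.** *Assume (A1), (A2) and (A4). Suppose that $B_ih$ exists and $\|B_ih\|_d<d_i\|h\|$ for all $i\notin J$ and $h\ne0$, as is the case if all $\kappa_i<1$. Then $J$ is safe. Any deterministic sequence with $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$ recovers every target.*

**Theorem 2.** *Assume (A1–4) and $\kappa_i>1$ for some $i\notin J$. There is a target satisfying the range condition such that*

$$\limsup_n\mathbb P(J(\hat f)=J)\le1/2\tag{3}$$

*for every, possibly data-dependent, choice of $\lambda_n$ for which $\hat f\to\mathbf f$ in probability. If $\kappa_i=\infty$, such targets are dense in $\mathcal F_J$. If $\kappa_i<\infty$, conclusion (3) holds for every target with $\|B_i^*u(\mathbf f)\|>d_i$.*

The necessity argument of Bach (2008, Appendix C.3) uses the inclusion of the range of $\Sigma_{Ji}$ in that of $\Sigma_{JJ}$. This inclusion says exactly that $\kappa_i<\infty$, and Corollary 4 shows that it can fail. Appendix A.2 therefore gives a different proof.

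## 3. Gaussian Variables

In this section $X\sim N(0,S)$, where $S$ is an invertible correlation matrix. The response follows (A4), and all variables use the same kernel, with RKHS $\mathcal F$.

### 3.1 The Index of a Kernel

We say that $k$ has *index* $H<1$ if

$$k(x,x')=\int_{\mathbb R}(e^{\mathrm i\omega x}-1)(e^{-\mathrm i\omega x'}-1)Q(\omega)\,d\omega,\qquad Q(\omega)=\frac{L(|\omega|)}{|\omega|^{2H+1}},$$

where $L$ is positive, continuous, bounded and nonincreasing, and $\int\min(1,\omega^2)Q(\omega)d\omega<\infty$. The RKHS consists of the functions

$$f(x)=\int(e^{\mathrm i\omega x}-1)a(\omega)\,d\omega,\qquad a(-\omega)=\overline{a(\omega)},\qquad\|f\|^2=\int|a|^2/Q<\infty.\tag{4}$$

When $H<0$, the density $Q$ is integrable. The features of $k$ then differ by a constant from those of the translation invariant kernel $\int e^{\mathrm i\omega(x-x')}Q(\omega)d\omega$. The two kernels give the same fit in (1), and we identify them.

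The Gaussian, Laplace, Matérn and Cauchy kernels all have index $-1/2$, whatever their bandwidth. For $0<H<1$, the fractional Brownian kernel $\frac12(|x|^{2H}+|x'|^{2H}-|x-x'|^{2H})$ has index $H$. The Brownian kernel is the case $H=1/2$.

### 3.2 Necessary and Sufficient Condition

For $s\in\mathbb C$, define the even and odd entrywise powers of $S$ by

$$S^+(s)_{jl}=|S_{jl}|^s,\qquad S^-(s)_{jl}=\operatorname{sign}(S_{jl})|S_{jl}|^s,$$

zero entries remaining zero. For $i\notin J$, let

$$\beta_i^\pm(s)=S^\pm_{JJ}(s)^{-1}S^\pm_{Ji}(s)\in\mathbb C^J.$$

These functions are meromorphic, and $\beta_i^-(1)=S_{JJ}^{-1}S_{Ji}$ is the vector that governs the Lasso. Let $\mathcal B_i^H$ be the set of their values, for both signs, at the points with $\operatorname{Re}s>H$ where the inverse exists. We measure a set $\mathcal B\subset\mathbb C^J$ by

$$\Gamma_i(\mathcal B)=\frac1{d_i}\inf_\eta\ \sup_{\beta\in\mathcal B}\Big(\sum_{j\in J}\frac{d_j^2|\beta_j|^2}{\eta_j}\Big)^{1/2},$$

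where $\eta_j>0$ and $\sum_j\eta_j=1$. For a single vector this is $\sum_jd_j|\beta_j|/d_i$. For an unbounded set it is infinite.

**Theorem 3.** *For a kernel of index $H$, assumptions (A1–3) hold and*

$$\kappa_i=\Gamma_i(\mathcal B_i^H).$$

*The pattern $J$ is safe if and only if $\Gamma_i(\mathcal B_i^H)\le1$ for every $i\notin J$.*

The proof is in Appendix B.2. Neither the bandwidth nor the smoothness of the kernel plays any role. There is also no gap between a strict sufficient condition and a weak necessary one: the boundary case is safe.

### 3.3 Translation Invariant and Brownian Kernels

The sign of $H$ separates two behaviors (proofs in Appendix B.3). Write $\rho_i=\max_{j\in J}|S_{ji}|$.

**Corollary 4.** *Let $H<0$.*

*(a) With equal weights and $\rho_i>0$,*
$$\kappa_i\ge\rho_i^{H-1}\|S_{JJ}^{-1}S_{Ji}\|_1\ge\rho_i^H>1.$$
*Hence, with equal weights, $J$ is safe if and only if $X_J$ and $X_{J^c}$ are independent.*

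*(b) Fix any $S_{JJ}\ne I$. Then $\kappa_i=\infty$ for Lebesgue-almost every admissible $S_{Ji}$. For such designs and every choice of weights, a dense set of targets is not recoverable.*

**Corollary 5.** *Let $0<H<1$, take equal weights, and let $\mu=\max_{j\ne l}|S_{jl}|$. Every pattern of size $q$ is safe if*

$$\mu^H\le\frac1{2q-1}.$$

*If all off-diagonal entries of $S$ equal $\mu$, this condition is also necessary.*

Thus the equicorrelated design is a worst case for these kernels, although the Lasso is always consistent on it (Zhao and Yu, 2006).

### 3.4 Optimal Kernels

Let $\mathrm{He}_p$ be the orthonormal Hermite polynomials. For $0<\theta<1/3$, the Mehler kernel

$$\sum_{p\ge1}\theta^p\mathrm{He}_p(x)\mathrm{He}_p(x')=\frac1{\sqrt{1-\theta^2}}\exp\Big(-\frac{\theta(x-x')^2}{2(1-\theta^2)}+\frac{\theta(x^2+x'^2)}{2(1+\theta)}\Big)-1$$

satisfies (A1). Let $S^{\circ p}$ be the entrywise $p$-th power of $S$. Put $\beta_i[p]=(S_{JJ}^{\circ p})^{-1}S_{Ji}^{\circ p}$ and $\mathcal B_i^{\mathbb N}=\{\beta_i[p]:p\ge1\}$. The next result is proved in Appendix B.4.

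**Theorem 6.** *The Mehler kernel has $\kappa_i=\Gamma_i(\mathcal B_i^{\mathbb N})<\infty$. Every kernel satisfying (A1), with $\mathcal F+\mathbb R$ dense in $L^2(N(0,1))$, has $\kappa_i\ge\sqrt{2/\pi}\,\Gamma_i(\mathcal B_i^{\mathbb N})$.*

Since $\mathcal B_i^{\mathbb N}\subset\mathcal B_i^H$, no kernel of Section 3.1 has a smaller constant than the Mehler kernel. A kernel tailored to $S$ and $J$ can gain at most a factor $\sqrt{\pi/2}\approx1.25$.

## 4. Other Distributions

The results of this section are proved in Appendix C. The first allows a different kernel for each variable and arbitrary weights.

Let $X_1$ and $X_2$ have compact metric supports $\mathcal X_1$ and $\mathcal X_2$. We call them *tied* at points $a_1$ and $a_2$ if the law of $X_2$ given $\operatorname{dist}(X_1,a_1)<t$ converges to the point mass at $a_2$ as $t\downarrow0$, and the same holds with the indices exchanged.

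**Theorem 7.** *Assume (A1), (A2) and (A4), and let $X_1$ and $X_2$ be tied. For $j=1,2$, suppose that $k_j$ is bounded and that $\mathcal F_j+\mathbb R$ is a dense subspace of $C(\mathcal X_j)$. Then, whatever the weights, at least one of the patterns $\{1\}$ and $\{2\}$ is not safe.*

Correlated Gaussian variables are tied at the point at infinity of $\mathbb R\cup\{\infty\}$. The theorem therefore covers any bounded kernels whose spaces are dense in $C_0(\mathbb R)$. The variables remain tied when mapped to $[0,1]$ by their distribution functions, so Sobolev kernels on that scale fail too.

The exponent in Theorem 3 does not come from Gaussian tails.

**Proposition 8.** *Let $X_2=\rho X_1+\xi$, with $\xi$ independent of $X_1$ and $0<|\rho|<1$. Take equal weights and a common kernel of index $H$, and assume (A1–2). Then $\kappa_2=|\rho|^H$ for $J=\{1\}$.*

The Gaussian RKHS consists of analytic functions, so it satisfies (A1) whenever the supports contain intervals. The proposition thus applies to bounded variables as well.

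On the positive side, the guarantee for the Brownian kernel needs only monotone dependence.

**Proposition 9.** *Assume (A1), (A2) and (A4), with equal weights and Brownian kernels, each support being an interval containing $0$. Suppose that for all $j\ne l$, the law of $X_l$ given $X_j=x$ is stochastically increasing or decreasing in $x$, and that its mean is $\mu$-Lipschitz in $x$. If $\mu<(2q-1)^{-2}$, every pattern of size $q$ is safe.*

By Corollary 5, the threshold cannot be increased.

## 5. Examples

Theorems 3 and 6 give the following values of $\kappa_i$ for Gaussian variables and equal weights. A fraction with a nonpositive denominator is read as $\infty$.

| Kernel | $q=1$, correlation $\rho\neq0$ | $q\ge2$, all correlations $\mu>0$ |
|---|---|---|
| Linear (Lasso) or Mehler | $\lvert\rho\rvert$ | $q\mu/(1+(q-1)\mu)$ |
| Brownian | $\lvert\rho\rvert^{1/2}$ | $q\sqrt\mu/(1-(q-1)\sqrt\mu)$ |
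| Gaussian, Laplace, Matérn | $\lvert\rho\rvert^{-1/2}$ | $\infty$ |

**An explicit unrecoverable target.** Take two variables with correlation $\rho\ne0$, $J=\{1\}$, unit weights and $k(x,x')=e^{-(x-x')^2}$. With $Z$ standard normal, let

$$e_v(x)=\mathbb Ek(x,\sqrt vZ)=(1+2v)^{-1/2}e^{-x^2/(1+2v)}.$$

Then $\langle e_v,h\rangle=\mathbb Eh(\sqrt vZ)$ and $\|e_v\|^2=(1+4v)^{-1/2}$. Since $B_2h(x)=\mathbb Eh(\rho x+\sqrt{1-\rho^2}Z)$, we have $B_2^*e_v=e_{1+\rho^2(v-1)}$. The target $\mathbf f_1(x)=e^{-x^2/4}$ is proportional to $e_{3/2}$, so

$$\|B_2^*u(\mathbf f)\|=\Big(\frac7{5+2\rho^2}\Big)^{1/4}>1.$$

By Theorems 1 and 2, the model $Y=e^{-X_1^2/4}+\varepsilon$ is recoverable if and only if $\rho=0$. This does not conflict with Bach's sufficient condition, which assumes the range condition. The statement is asymptotic and is not uniform as $\rho\to0$.

**Random designs.** The nonparametric simulations of Bach (2008) use the Gaussian kernel and a random correlation matrix that has a density. By Corollary 4(b), almost surely, every pattern with $2\le q<m$ then has a dense set of unrecoverable targets, for any fixed weights.

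## 6. Conclusion

For the Lasso, weak correlation guarantees consistent selection for all loadings. For MKL this guarantee is false for the usual translation invariant kernels and true for Brownian and Mehler kernels. With Gaussian covariates, the exact threshold is given by analytic continuation of the Lasso condition.

The negative results concern fixed weights. They do not apply to the adaptive scheme of Bach (2008), and they give a reason to use it even in nearly independent designs. We have not determined the sample sizes at which the failures appear, nor whether the factor $\sqrt{2/\pi}$ in Theorem 6 can be removed.

## Appendix A. Proofs of the Consistency Results

Let $\langle\cdot,\cdot\rangle_n$ denote empirical covariance, viewed as an inner product on centered vectors of $\mathbb R^n$. We identify a random variable with its centered vector of sample values. Let $V:\mathcal F_J\to\mathcal A_J$ send $f$ to its centered sum, so that $V^*V=\Sigma_{JJ}$. Its empirical version is $\hat V$, and $\hat V_j$ is the corresponding map on $\mathcal F_j$.

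We write $\lambda=\lambda_n$. With residual $r=Y-\sum_j\hat V_jf_j$, the optimality conditions for (1) are

$$\|\hat V_j^*r\|\le\lambda d_j\ \text{ for all }j,\qquad\hat V_j^*r=\lambda d_jf_j/\|f_j\|\ \text{ if }f_j\ne0.\tag{5}$$

Under (A1) and (A4), empirical covariance operators converge in norm at rate $O_p(n^{-1/2})$, and $\|\hat V_j^*\varepsilon\|=O_p(n^{-1/2})$ (Fukumizu et al., 2007).

### A.1 Proof of Theorem 1

Let $\tilde f$ be any minimizer of (1) over $\mathcal F_J$. Comparing it with $\mathbf f$ gives

$$\tfrac12\|\hat V(\tilde f-\mathbf f)\|_n^2+\lambda\|\tilde f\|_d\le\lambda\|\mathbf f\|_d+o_p(\lambda)\|\tilde f-\mathbf f\|.$$

Hence $\|\tilde f\|_d\le\|\mathbf f\|_d+o_p(1)$ and $\|V(\tilde f-\mathbf f)\|=o_p(1)$.

A deterministic sequence with these two properties converges weakly to $\mathbf f$, because it is bounded and $V$ is injective. Weak lower semicontinuity then forces the norm of each component to converge, so the convergence is strong. By passing to almost surely convergent subsequences, we get $\tilde f\to\mathbf f$ in probability.

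Let $r$ be the residual of $\tilde f$. For every $j$,

$$\hat V_j^*r=\Sigma_{jJ}(\mathbf f-\tilde f)+O_p(n^{-1/2}).$$

Since $\Sigma_{iJ}=B_i^*\Sigma_{JJ}$, conditions (5) on $J$ give

$$\hat V_i^*r=B_i^*\hat V^*r+O_p(n^{-1/2})=\lambda\big(B_i^*u(\mathbf f)+o_p(1)\big).$$

If $h=B_i^*u(\mathbf f)$ is nonzero, then $\|h\|^2=\langle u(\mathbf f),B_ih\rangle\le\|B_ih\|_d<d_i\|h\|$. So, with probability tending to one, $\|\hat V_i^*r\|<\lambda d_i$ for all $i\notin J$, and $\tilde f$ minimizes (1). All minimizers have the same residual. By (5) they all vanish outside $J$, and the first paragraph applies to them. ∎

### A.2 Proof of Theorem 2

To handle data-dependent regularization, we need a maximal inequality. It is a multiparameter variant of a property of ordered smoothers (Kneip, 1994).

**Lemma 10.** *Let $K_1,\dots,K_q$ be positive semidefinite matrices and $T_w=(I+\sum_jw_jK_j)^{-1}$. Let $e$ be a unit vector, and let $\boldsymbol\varepsilon$ have independent coordinates distributed as $\varepsilon$. For $A\ge1$,*

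$$\mathbb E\sup\big\{|e^\top T_w\boldsymbol\varepsilon|:\ w>0,\ \max_jw_j\le A^2\min_jw_j\big\}\le C_0,$$

*where $C_0$ depends only on $q$, $A$ and the law of $\varepsilon$.*

**Proof.** If $w\le w'$ coordinatewise, then $0\preceq T_w-T_{w'}\preceq I$, so

$$\|(T_w-T_{w'})e\|^2\le e^\top T_we-e^\top T_{w'}e.$$

Fix $\delta\in(0,1)$. Cut $(0,\infty)$ at no more than $\delta^{-2}$ points, into intervals on which the monotone function $t\mapsto e^\top T_{t\mathbf 1}e$ varies by at most $\delta^2$. If all coordinates of $w$ and $w'$ lie in one interval, comparison with $t\mathbf 1$, for $t$ the smallest of them, gives $\|T_we-T_{w'}e\|\le2\delta$.

Every other admissible $w$ lies in $[t/A^2,A^2t]^q$ for a cut point $t$. This cube is covered by $O(\delta^{-q})$ boxes $\{w':w\le w'\le(1+\delta)w\}$. On such a box $T_w\succeq T_{w'}\succeq T_w/(1+\delta)$, so $\|T_w-T_{w'}\|\le\delta$.

The vectors $T_we$ thus lie in the unit ball and are covered by $O(\delta^{-q-2})$ sets of diameter at most $2\delta$. Dudley's entropy bound for sub-Gaussian processes (Vershynin, 2018, Theorem 8.1.3) concludes the proof. ∎

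Let $\mathcal R_J=\prod_{j\in J}\mathcal R_j$, which is dense in $\mathcal F_J$. For $u\in\mathcal R_J$, assumption (A2) gives $|\langle u,g\rangle|\le C\|Vg\|$ for all $g$. Hence $u=V^*\psi_u$ for a unique $\psi_u\in\mathcal A_J$. Conversely, every $V^*\psi$ lies in $\mathcal R_J$, since $|\langle(V^*\psi)_j,g_j\rangle|\le\|\psi\|\,\|\Sigma_{jj}^{1/2}g_j\|$. For $h\in\mathcal F_i$, define the linear functional $\Lambda_h(u)=\mathbb E[\psi_uh(X_i)]$ on $\mathcal R_J$.

**Lemma 11.** *Let $\|h\|=1$ and $u=u(\mathbf f)$. Conclusion (3) holds in each of the following cases:*

*(i) $\mathbf f\in\mathcal R_J$ and $\Lambda_h(u)>d_i$;*

*(ii) $B_ih$ exists and $\langle u,B_ih\rangle>d_i$.*

**Proof.** Consider case (i), and write $\Lambda_h(u)=d_i+2\gamma$. Since $\hat f\to\mathbf f$, it suffices to bound the probability of the event $G_n$ that $J(\hat f)=J$ and $\frac12\le\|\hat f_j\|/\|\mathbf f_j\|\le2$ for all $j\in J$. We work on $G_n$ and discard events of vanishing probability.

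Fix $\delta>0$ and choose $g\in\mathcal F_J$ such that $e=\Pi h-Vg$ has $L^2$-norm at most $\delta$. Put $h^\perp=h(X_i)-\mathbb Eh(X_i)-\Pi h$. By (5),

$$\lambda d_i\ge\langle h^\perp,r\rangle_n+\langle\hat Vg,r\rangle_n+\langle e,r\rangle_n.\tag{6}$$

*First term.* The variable $h^\perp$ is orthogonal to $\mathcal A_J$, so (A1) and (A3) give $\|\hat V^*h^\perp\|=O_p(n^{-1/2})$. As $r=\varepsilon+\hat V(\mathbf f-\hat f)$, the first term is $n^{-1/2}(Z_n+o_p(1))$, where $Z_n=n^{1/2}\langle h^\perp,\varepsilon\rangle_n$. The limit of $Z_n$ is a centered normal variable $Z$, which is nondegenerate by (A1–2).

*Second term.* By (5), it equals $\lambda(\langle g,u\rangle+o_p(1))$. Moreover,

$$\langle g,u\rangle=\mathbb E[\psi_uVg]\ge d_i+2\gamma-\delta\|\psi_u\|.$$

*Third term.* Let $w_j=\|\hat f_j\|/(\lambda d_j)$, $D=\operatorname{Diag}(w_j)$ and $K_j=\hat V_j\hat V_j^*$. There is a constant $A$ with $A^{-1}\le\lambda w_j\le A$. Conditions (5) say that $\hat f=D\hat V^*r$, so

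$$r=T_w(\hat V\mathbf f+\varepsilon).$$

View each $\mathbf f_j$ as an element of $\mathcal R_J$, and set $\psi^j=\psi_{\mathbf f_j}$ and $\chi=\sum_j\psi^j/w_j$. Then $\mathbf f=DV^*\chi=D\hat V^*\chi+\zeta$, where

$$\|\zeta\|\le A^2\sum_j\|V^*\psi^j-\hat V^*\psi^j\|=o_p(n^{-1/4}).$$

For the last estimate, Hölder's inequality shows that $\psi^jk_l(\cdot,X_l)$ has a finite moment of order $4/3$. Means of i.i.d. centered Hilbert space variables with such a moment are $o(n^{-1/4})$ almost surely (de Acosta, 1981).

Now $T_w\hat VD\hat V^*=I-T_w$ and $\|T_w\hat VD^{1/2}\|\le1$. Therefore

$$\|T_w\hat V\mathbf f\|_n\le\|\chi\|_n+(A\lambda)^{1/2}\|\zeta\|\le\|\chi\|_n+A\lambda+\|\zeta\|^2\le C\lambda+o_p(n^{-1/2}),$$

with $C$ independent of $\delta$. Apply Lemma 10 conditionally on the covariates, and use $\|e\|_n\le2\delta$. This gives

$$|\langle e,r\rangle_n|\le2\delta\big(C\lambda+n^{-1/2}M_n\big)+o_p(n^{-1/2}),\qquad M_n\ge0,\quad\mathbb EM_n\le C_0.$$

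*Conclusion.* If $\delta(\|\psi_u\|+2C)<\gamma$, inequality (6) implies

$$\gamma n^{1/2}\lambda+Z_n\le2\delta M_n+o_p(1).$$

By Markov's inequality, $\limsup\mathbb P(G_n)\le\mathbb P(Z\le2\sqrt\delta)+2C_0\sqrt\delta$. Letting $\delta\to0$ proves (3).

In case (ii), take $g=B_ih$. Then $e=0$, the third term is absent, and the same argument applies. ∎

We now prove the theorem. Suppose that $\Lambda_h$ is bounded on every $\mathcal R_j$, so that $\Lambda_h=\langle\cdot,g\rangle$ for some $g\in\mathcal F_J$. Evaluating at $u=V^*Vf$ gives $\langle f,\Sigma_{JJ}g\rangle=\langle f,\Sigma_{Ji}h\rangle$ for all $f$, that is, $g=B_ih$. Consequently,

$$\sup\{\Lambda_h(u):u\in\mathcal R_J,\ \|u_j\|=d_j\text{ for all }j\}$$

is infinite, or else $B_ih$ exists and the supremum equals $\|B_ih\|_d$. If $\kappa_i>1$, we can thus find a unit $h$ and such a $u$ with $\Lambda_h(u)>d_i$. Lemma 11(i) applies to $\mathbf f=u$.

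If $\kappa_i=\infty$, then for some unit $h$ the functional $\Lambda_h$ is unbounded on some $\mathcal R_j$. Choose $v_l\in\mathcal R_j$ with $v_l\to0$ and $\Lambda_h(v_l)\to+\infty$. For any target $\mathbf f\in\mathcal R_J$, Lemma 11(i) applies to $\mathbf f+v_l$ for large $l$. This proves density.

The last assertion is Lemma 11(ii), with $h$ proportional to $B_i^*u(\mathbf f)$. ∎

## Appendix B. Proofs for Gaussian Variables

We fix $i$ and write $\beta_j$ for the $j$-th coordinate of $\beta_i$.

### B.1 Hermite Expansions and a Minimax Lemma

Recall that $\mathbb E[\mathrm{He}_p(X_j)\mathrm{He}_{p'}(X_l)]=\delta_{pp'}S_{jl}^p$. Let $c$ be the smallest eigenvalue of $S$. By Schur's product theorem,

$$S^{\circ p}-cI=(S-cI)\circ S^{\circ(p-1)}\succeq0.$$

This proves (A2), as in Guo and Zhang (2019). If $\mathcal F+\mathbb R$ is dense in $L^2$ and $h$ has Hermite coefficients $h_p$, projecting degree by degree gives

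$$\Pi h=\sum_{j\in J}\sum_{p\ge1}\beta_j[p]\,h_p\,\mathrm{He}_p(X_j),\qquad|\beta_j[p]|\le C\rho_i^p.\tag{7}$$

For a kernel of index $H$, the functions (4) are continuous and vanish at $0$, and $k(x,x)\le C(1+x^2)$. This gives (A1).

Density holds too. If a centered $\psi\in L^2(N(0,1))$ is orthogonal to all functions (4), then $\mathbb E[\psi(Z)e^{\mathrm i\omega Z}]=0$ for almost all $\omega$, so $\psi=0$.

Finally, hypercontractivity gives $\|\mathrm{He}_p\|_{L^\alpha}\le(\alpha-1)^{p/2}$ for $\alpha\ge2$ (Janson, 1997, Chapter 5). By (7), $\Pi h\in L^\alpha$ for some $\alpha>2$, and (A3) follows from Hölder's inequality.

**Lemma 12.** *If $\nu$ ranges over a convex family of probability measures on a bounded subset of $\mathbb C^J$, then*

$$\sup_\nu\Big(\sum_jd_j\Big(\int|\beta_j|^2d\nu\Big)^{1/2}\Big)^2=\inf_\eta\sup_\nu\int\sum_j\frac{d_j^2|\beta_j|^2}{\eta_j}\,d\nu.$$

**Proof.** For $x_j\ge0$ we have $(\sum_jx_j)^2=\inf_\eta\sum_jx_j^2/\eta_j$, the usual variational identity of MKL (Micchelli and Pontil, 2005). The vectors $v=(\int|\beta_j|^2d\nu)_j$ form a convex set with compact closure. The function $\sum_jd_j^2v_j/\eta_j$ is continuous, linear in $v$ and convex in $\eta$. The minimax theorem of Sion (1958) therefore exchanges the supremum and the infimum. ∎

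### B.2 Proof of Theorem 3

If $\rho_i=0$, then $B_i=0$ and $\beta_i^\pm=0$. We assume $\rho_i>0$ and write $\Gamma=\Gamma_i(\mathcal B_i^H)$.

*Step 1: conditional expectations become delays.* Let

$$P_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)-\mathbb Ef(\sqrt{1-\rho^2}Z).$$

Thus $P_0=0$ and $P_1=I$. For $f$ as in (4), put $\tilde a(\omega)=|\omega|e^{-\omega^2/2}a(\omega)$. We have

$$P_\rho f(x)=\int(e^{\mathrm i\omega\rho x}-1)e^{-(1-\rho^2)\omega^2/2}a(\omega)\,d\omega.$$

For $\rho\ne0$, a change of variables shows that $P_\rho$ replaces $\tilde a(\omega)$ by $\tilde a(\omega/\rho)$.

Define $\phi=(\phi^+,\phi^-):\mathbb R\to\mathbb R^2$ by $\phi^+(t)+\mathrm i\phi^-(t)=e^{-Ht}\tilde a(e^{-t})$. Then

$$\|f\|^2=\int|\phi(t)|^2W(t)\,dt,\qquad W(t)=\frac{2\exp(e^{-2t})}{L(e^{-t})}.$$

This identifies $\mathcal F$ with $L^2(W;\mathbb R^2)$. The weight $W$ decreases strictly to a limit $W_\infty>0$, so this space is contained in $L^2(\mathbb R;\mathbb R^2)$. If $|\rho|=e^{-\tau}$, then $P_\rho$ acts by

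$$\phi(t)\longmapsto|\rho|^H\big(\phi^+(t-\tau),\ \operatorname{sign}(\rho)\,\phi^-(t-\tau)\big).\tag{8}$$

In particular, $P_\rho$ maps $\mathcal F$ into itself. Conditioning on each $X_j$ and using (A1), we see that $g=B_ih$ if and only if

$$\sum_{l\in J}P_{S_{jl}}g_l=P_{S_{ji}}h\qquad\text{for all }j\in J.\tag{9}$$

*Step 2: if $\kappa_i<\infty$, then $\Gamma<\infty$.* For $\operatorname{Re}s>H$, set

$$\Phi_s^\pm(f)=\int\phi^\pm(t)e^{-(s-H)t}dt.$$

These functionals are nonzero, and they are bounded because $W(t)\ge W_\infty\exp(e^{-2t})$. By (8), applying them to (9) gives

$$S_{JJ}^\pm(s)\,\big(\Phi_s^\pm(g_l)\big)_{l\in J}=S_{Ji}^\pm(s)\,\Phi_s^\pm(h).$$

Wherever the matrix is invertible, $\Phi_s^\pm((B_ih)_j)=\beta_j^\pm(s)\Phi_s^\pm(h)$. Taking the supremum of the moduli over unit $h$ gives $|\beta_j^\pm(s)|\le\|B_i\|$.

Thus $\Gamma=\infty$ implies $\kappa_i=\infty$. From now on we assume $\Gamma<\infty$. The meromorphic functions $\beta^\pm$ are then bounded and analytic on $\operatorname{Re}s\ge H$.

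*Step 3: upper bound.* As $\operatorname{Re}s\to\infty$, the matrices $S^\pm_{JJ}(s)$ tend to $I$ uniformly in $\operatorname{Im}s$. Hence

$$\rho_i^{H-s}\beta^\pm(s)\ \text{ is bounded and analytic on }\operatorname{Re}s\ge H.\tag{10}$$

Let $M_j$ be the Fourier multiplier on $L^2(\mathbb R;\mathbb R^2)$ with symbol $\beta_j^\pm(H+\mathrm i\xi)$ on the component $\phi^\pm$. It preserves real functions because $\beta^\pm(\bar s)=\overline{\beta^\pm(s)}$.

By the Paley–Wiener theorem, a multiplier whose symbol extends boundedly and analytically to the right half-plane is causal: its output before any time depends only on its input before that time. By (10), $M_j$ is a causal multiplier followed by the delay $\tau=-\log\rho_i>0$. So $M_j\phi$ on $(-\infty,t_0)$ depends only on $\phi$ on $(-\infty,t_0-\tau)$.

Fix $\eta$ and let $N_\eta=\sup_{\beta\in\mathcal B_i^H}\sum_jd_j^2|\beta_j|^2/\eta_j$. Plancherel's theorem, applied to the truncated input, gives for all $t_0\le\infty$

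$$\sum_j\frac{d_j^2}{\eta_j}\int_{-\infty}^{t_0}|M_j\phi|^2\le N_\eta\int_{-\infty}^{t_0-\tau}|\phi|^2.$$

Integrate against the positive measure $-dW(t_0)$, and add $W_\infty$ times the inequality for $t_0=\infty$. We obtain

$$\sum_j\frac{d_j^2}{\eta_j}\int|M_j\phi|^2W\le N_\eta\int|\phi(t)|^2W(t+\tau)\,dt.$$

If $\phi$ represents $h\in\mathcal F$, each $M_j\phi$ therefore represents an element $g_j\in\mathcal F$. These elements solve (9), as one sees by taking Fourier transforms in (8). The Cauchy–Schwarz inequality and minimization over $\eta$ yield

$$\|B_ih\|_d\le d_i\Gamma\Big(\int|\phi(t)|^2W(t+\tau)\,dt\Big)^{1/2}.\tag{11}$$

For $h\ne0$, the integral is strictly smaller than $\|h\|^2$. In particular, $\kappa_i\le\Gamma$.

*Step 4: lower bound.* Apply (2) to the translates $\phi(\cdot-t_0)$ and let $t_0\to\infty$. Since $M_j$ commutes with translations, dominated convergence gives the unweighted inequality

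$$\sum_jd_j\|M_j\phi\|_{L^2}\le d_i\kappa_i\|\phi\|_{L^2}.$$

By density, it holds on all of $L^2(\mathbb R;\mathbb R^2)$.

For unit $\phi$, Plancherel's theorem expresses $\|M_j\phi\|^2_{L^2}$ as an average of $|\beta_j^\pm(H+\mathrm i\xi)|^2$ over the sign and over $\xi$. Every probability density that is even in $\xi$ arises in this way. These squared moduli are continuous and even in $\xi$, so Lemma 12 gives

$$d_i^2\kappa_i^2\ge\inf_\eta\ \sup_{\pm,\,\xi}\ \sum_j\frac{d_j^2|\beta_j^\pm(H+\mathrm i\xi)|^2}{\eta_j}.$$

The norm of a bounded analytic vector function has the same supremum on the half-plane as on its boundary (Phragmén–Lindelöf). Hence $\kappa_i\ge\Gamma$.

*Step 5: safety.* If all the constants are at most one, (11) gives the strict inequalities required by Theorem 1. If one of them exceeds one, Theorem 2 applies. ∎

### B.3 Proofs of Corollaries 4 and 5

*Corollary 4(a).* We may assume $\kappa_i<\infty$. On the line $\operatorname{Re}s=H$, Theorem 3 and the Cauchy–Schwarz inequality give $\|\beta^-(s)\|_1\le\kappa_i$. Apply the Phragmén–Lindelöf principle to (10) and evaluate at $s=1$. This gives $\rho_i^{H-1}\|\beta^-(1)\|_1\le\kappa_i$. Since $S_{Ji}=S_{JJ}\beta^-(1)$ and $|S_{jl}|\le1$, we also have $\|\beta^-(1)\|_1\ge\rho_i$.

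*Corollary 4(b).* Let $\Delta(s)=\det S_{JJ}^+(s)$. The real symmetric matrix $S^+_{JJ}(0)$ has a $2\times2$ principal block of ones, so it is not positive definite. The matrix $S^+_{JJ}(s)$ is positive definite for large real $s$. Hence $\Delta$ has a real zero $s_1\ge0$.

The function $\Delta$ is a nonzero finite linear combination of exponentials with real exponents. Simultaneous Diophantine approximation provides $t_l\to\infty$ such that $\Delta(s+\mathrm it_l)\to\Delta(s)$ locally uniformly. By Hurwitz's theorem, $\Delta$ has zeros at distance $o(1)$ from $s_1+\mathrm it_l$. As $H<0$, it has a zero $s_0\ne0$ with $\operatorname{Re}s_0>H$.

Choose $v\ne0$ with $v^\top S_{JJ}^+(s_0)=0$. If $\kappa_i<\infty$, then $\beta^+$ is analytic at $s_0$, and so $v^\top S_{Ji}^+(s_0)=0$. Pick $j$ with $v_j\ne0$. Once the other coordinates are fixed, this equation leaves only countably many values for $S_{ji}$, because $s_0\ne0$. Its solutions therefore form a null set. Finiteness of $\kappa_i$ does not depend on the weights, and Theorem 2 gives the density statement.

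*Corollary 5.* Suppose $(q-1)\mu^H<1$. For $\operatorname{Re}s>H$, diagonal dominance gives

$$\|\beta^\pm(s)\|_\infty\le\frac{\mu^H}{1-(q-1)\mu^H}.$$

Taking $\eta_j=1/q$, we get $\kappa_i\le q\mu^H/(1-(q-1)\mu^H)$. This is at most one exactly when $\mu^H\le1/(2q-1)$.

In the equicorrelated case, every coordinate of $\beta^\pm(s)$ equals $z/(1+(q-1)z)$, where $z=\mu^s$ fills the punctured disc of radius $\mu^H$. The bound is then an equality, and $\kappa_i=\infty$ if $(q-1)\mu^H\ge1$. ∎

### B.4 Proof of Theorem 6

For the Mehler kernel, $\|h\|^2=\sum_p\theta^{-p}h_p^2$. For unit $h$, formula (7) gives $\|(B_ih)_j\|^2=\sum_p\nu_p\beta_j[p]^2$, where $\nu_p=\theta^{-p}h_p^2$ is an arbitrary probability vector. Lemma 12 gives the value of $\kappa_i$.

For a general kernel we may assume $\kappa_i<\infty$. Write $B^jh=(B_ih)_j$, and let $e_p\in\mathcal F$ represent the functional $h\mapsto h_p$. The $e_p$ are linearly independent by density, and (7) gives $(B^j)^*e_p=\beta_j[p]e_p$. Their Gram–Schmidt orthonormalization $(o_p)$ therefore satisfies $\langle o_p,B^jo_p\rangle=\beta_j[p]$.

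We now use Gaussian randomization, in the spirit of Nesterov (1998). For a finitely supported probability vector $\nu$, let $h=\sum_p\sqrt{\nu_p}Z_po_p$, with independent standard normal $Z_p$. Then

$$\mathbb E\|h\|\le1,\qquad\mathbb E\|B^jh\|^2\ge\sum_p\nu_p\beta_j[p]^2.$$

Every centered Gaussian vector $G$ satisfies $\mathbb E\|G\|\ge\sqrt{2/\pi}\,(\mathbb E\|G\|^2)^{1/2}$, by diagonalization and concavity of the square root. Thus

$$d_i\kappa_i\ge\sqrt{2/\pi}\,\sum_jd_j\Big(\sum_p\nu_p\beta_j[p]^2\Big)^{1/2}.$$

Lemma 12 completes the proof. ∎

## Appendix C. Proofs for Other Distributions

### C.1 Proof of Theorem 7

Assumption (A3) holds for both patterns because $k_1$ and $k_2$ are bounded. Suppose that both patterns are safe. By Theorem 2, the regression operators $B:\mathcal F_2\to\mathcal F_1$ and $B':\mathcal F_1\to\mathcal F_2$ exist, with $\|B\|\le d_2/d_1$ and $\|B'\|\le d_1/d_2$. So $T=BB'$ is a contraction of $\mathcal F_1$.

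Let $\ell_j\in\mathcal F_j$ represent the functional $f\mapsto f(a_j)-\mathbb Ef(X_j)$. By density,

$$\mathbb E[h(X_2)\mid X_1]-\mathbb Eh(X_2)=Bh(X_1)-\mathbb E\,Bh(X_1).$$

Average over the event $\operatorname{dist}(X_1,a_1)<t$ and let $t\downarrow0$. This gives $\langle\ell_2,h\rangle=\langle\ell_1,Bh\rangle$, that is, $B^*\ell_1=\ell_2$. Symmetrically, $B'^*\ell_2=\ell_1$. Hence $T^*\ell_1=\ell_1$, and

$$\|T\ell_1-\ell_1\|^2=\|T\ell_1\|^2-\|\ell_1\|^2\le0.$$

So $T\ell_1=\ell_1$. By (A2), each of the two regressions multiplies variances by at most $1-c$. Therefore $\ell_1=0$. By density, $\mathbb Ef(X_1)=f(a_1)$ for all continuous $f$. Thus $X_1$ is constant, which contradicts (A1). ∎

### C.2 Proof of Proposition 8

For $h$ as in (4), the function $g(x)=\mathbb E[h(\rho x+\xi)-h(\xi)]$ has squared norm

$$|\rho|^{2H}\int\frac{|a(\omega)|^2}{Q(\omega)}\,|\mathbb Ee^{\mathrm i\omega\xi}|^2\,\frac{L(|\omega|)}{L(|\rho\omega|)}\,d\omega.$$

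The last two factors are at most one and tend to one as $\omega\to0$. Hence $g=B_2h$ and $\|B_2\|=|\rho|^H$. ∎

### C.3 Proof of Proposition 9

The squared norm is $\int h'^2$, taken over the support. Let $F(y\mid x)$ be the distribution function of $X_l$ given $X_j=x$. Let $P_{jl}h(x)$ be $\mathbb E[h(X_l)\mid X_j=x]$ minus its value at $0$. For $x<x'$, put $\Delta(y)=F(y\mid x)-F(y\mid x')$.

The function $\Delta$ has constant sign, so $\int|\Delta|$ is the absolute difference of the conditional means. This is at most $\mu(x'-x)$. Since $P_{jl}h(x')-P_{jl}h(x)=\int h'\Delta$, the Cauchy–Schwarz inequality gives

$$\frac{|P_{jl}h(x')-P_{jl}h(x)|^2}{x'-x}\le\mu\int h'^2|\Delta|.$$

Along any partition, the functions $|\Delta|$ sum to at most one. By F. Riesz's criterion, the supremum over partitions of the summed left-hand sides is the squared Brownian norm of $P_{jl}h$. Hence $\|P_{jl}\|\le\sqrt\mu$.

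A Neumann series now solves the system $g_j+\sum_{l\in J\setminus\{j\}}P_{jl}g_l=P_{ji}h$, for $j\in J$. Its solution is $B_ih$, and

$$\kappa_i\le\frac{q\sqrt\mu}{1-(q-1)\sqrt\mu}<1.$$

Theorem 1 applies. ∎
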